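\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\boldsymbol}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{A short proof that the power of the double cone test tends to one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
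Sen and Meyer test a linear regression model against the union of a convex cone and its negative. Their main theorem says that the power tends to one even if the true mean lies in neither cone. We derive this theorem from the triangle inequality: the numerator of the test statistic is the square of a seminorm, so it is enough to know that this seminorm is small on pure noise. No analysis of mis-specified least squares fits is needed, and a single formula describes the statistic under the null hypothesis and under every sequence of alternatives. We also check the hypotheses directly for monotone and convex cones, including the multivariate convex cone, for errors with finite variance.

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eq:model}
\Y=\bt_0+\sigma\be\in\R^n,
\end{equation}
where $\sigma>0$ is fixed and the coordinates of $\be$ are independent draws from a fixed law $G$ with mean 0 and variance 1. The hypothesis of interest is $H_0:\bt_0\in\s$, for a linear subspace $\s$ of fixed dimension $k$. Take a closed convex cone $\I\supset\s$ and put $\D:=-\I$. Writing $\Pi(\cdot|\mathcal C)$ for Euclidean projection onto $\mathcal C$, the {\em double cone} statistic of \citet{SM} is
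\begin{equation}\label{eq:T}
T(\Y):=\frac{\max\left\{\|\Pi(\Y|\I)-\Pi(\Y|\s)\|^2,\ \|\Pi(\Y|\D)-\Pi(\Y|\s)\|^2\right\}}{SSE_0},
\end{equation}
where $SSE_0:=\|\Y-\Pi(\Y|\s)\|^2$ and $0/0:=0$. The test rejects when $T(\Y)$ exceeds $c_\alpha$, the $(1-\alpha)$-quantile of $T(\be)$. The objects $\bt_0,\s,\I$ and $c_\alpha$ all depend on $n$. We write $\bt_S,\bt_I,\bt_D$ for the projections of $\bt_0$ onto $\s,\I,\D$.

The main result of Sen and Meyer consists of their Theorems 3.5 and 3.7 and Corollary 3.8 (we use the numbering of the arXiv version). It assumes that least squares over the cone is consistent:
\begin{equation}\label{eq:cons}
\|\Pi(\Y|\I)-\bt_0\|^2=o_p(n)\qquad\mbox{whenever }\bt_0\in\I.
\end{equation}
The conclusion is that $T(\Y)\to_p0$ under $H_0$, whereas $T(\Y)$ has a positive limit in probability, and the power tends to one, if
\begin{equation}\label{eq:signal}
\frac{\max\{\|\bt_I-\bt_S\|^2,\|\bt_D-\bt_S\|^2\}}{n}\to c>0
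\quad\mbox{and}\quad \frac{SSE_0}{n}\to_p\eta<\infty .
\end{equation}
This is the form of the condition that their proofs use. Their displayed condition omits the squares, and the second limit is asserted at the start of the proof of their Theorem 3.7 without being listed as a hypothesis. Some control of $SSE_0$ is indispensable; see Remark~\ref{rem:counter}. The motivating cases have $\bt_0=(\phi_0(x_1),\ldots,\phi_0(x_n))^\top$ for a regression function $\phi_0$ and distinct design points $x_i$. \newline

{\bf Example 1:} The design lies in $[0,1]$, the null hypothesis is that $\phi_0$ is constant, and $\I$ comes from the non-decreasing functions. \newline

{\bf Example 2:} The design lies in $[0,1]$, the null hypothesis is that $\phi_0$ is affine, and $\I$ comes from the convex functions. \newline

{\bf Example 3:} As in Example 2, with a design in $[0,1]^d$, $d\ge2$. \newline

The original proof first locates the fitted vector. Its key step, Lemma 3.4 there, shows that $\|\Pi(\Y|\I)-\bt_I\|^2=o_p(n)$ for $\bt_0\notin\I$. To do so it builds an auxiliary data set with mean $\bt_I$, applies \eqref{eq:cons} to it, and compares the two fits through a five-term expansion. The numerator of $T$ is then expanded separately under the null and the alternative.

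We do not locate the fit at all. The numerator of $T(\Y)$ is $N(\Y)^2$ for a seminorm $N$, and therefore
\[
|N(\Y)-N(\bt_0)|\le\sigma N(\be).
\]
This line replaces the key lemma and both expansions. As its right side does not involve $\bt_0$, we need \eqref{eq:cons} only at $\bt_0=\B0$, and we obtain an approximation to $T(\Y)$ that is valid for every sequence $\bt_0$.

Among later works, the closest to the original key lemma is \citet[Proposition 2.1 and Section 5]{Bellec}. It gives a short bound on $\|\Pi(\Y|\I)-\bt_I\|$ in terms of the tangent cone at $\bt_I$, whose size must then be controlled for each $\bt_0$. For a single cone and Gaussian errors of known variance, \citet{WWG} and \citet{HSS} obtain much finer information on power, using Gaussian concentration and normal approximation. In fixed dimension, \citet{Davidov} deduces consistency outside the cone from the continuity of projections. The formula behind our seminorm, which expresses the length of a cone projection as a support function, is standard and appears in both \citet{Bellec} and \citet{WWG}. Convexity and homogeneity of the distance to a cone are also exploited by \citet{FS}, for tests in which the cone is the null hypothesis. What we add is the observation that these properties give the theorem of Sen and Meyer directly.

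Section~\ref{Prelim} identifies the seminorm, and Section~\ref{Power} completes the proof of the theorem. Section~\ref{Examples} applies it to the three examples, using an estimate deferred to the Appendix, and Section~\ref{Disc} comments on the scope of the argument.

\section{Preliminaries}\label{Prelim}
We use the usual characterization of $\B p=\Pi(\B y|\I)$ as the point of $\I$ satisfying
\begin{equation}\label{eq:proj}
\langle\B y-\B p,\B p\rangle=0,\qquad\langle\B y-\B p,\B v\rangle\le0\quad\mbox{for all }\B v\in\I.
\end{equation}
Let $Q$ be the orthogonal projection onto $\s^\perp$. Since $\I+\s\subset\I$, the map $Q$ sends $\I$ into $\I\cap\s^\perp$. Define
\[
K:=\{\B v\in\I\cap\s^\perp:\|\B v\|\le1\},\qquad
h(\B y):=\max_{\B v\in K}\langle\B y,\B v\rangle,
\]
and
\[
N(\B y):=\max\{h(\B y),h(-\B y)\}=\max_{\B v\in K}|\langle\B y,\B v\rangle| .
\]
As maxima of linear functions, $h$ and $N$ are subadditive and positively homogeneous. In particular $N$ is a seminorm, and $0\le h(\B y)\le N(\B y)\le\|Q\B y\|$.

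\begin{lemma}\label{lem:norm}
For every $\B y\in\R^n$,
\[
h(\B y)=\|\Pi(\B y|\I)-\Pi(\B y|\s)\|\le\|\Pi(\B y|\I)\|
\qquad\mbox{and}\qquad T(\B y)=\frac{N(\B y)^2}{\|Q\B y\|^2}.
\]
\end{lemma}
\begin{proof}
Let $\B p=\Pi(\B y|\I)$. By \eqref{eq:proj}, $\B y-\B p$ is orthogonal to $\s$ and to $\B p$. Hence $\B p-\Pi(\B y|\s)=Q\B p$ and $\langle\B y-\B p,Q\B p\rangle=0$. For $\B v\in K$,
\[
\langle\B y,\B v\rangle\le\langle\B p,\B v\rangle=\langle Q\B p,\B v\rangle\le\|Q\B p\|,
\]
with equality at $\B v=Q\B p/\|Q\B p\|$, or at $\B v=\B0$ if $Q\B p=\B0$. Thus $h(\B y)=\|Q\B p\|\le\|\B p\|$. The formula for $T$ follows because $\Pi(\B y|\D)=-\Pi(-\B y|\I)$.
\end{proof}

\section{Asymptotic power}\label{Power}
Our only assumption is the case $\bt_0=\B0$ of \eqref{eq:cons}, namely
\begin{equation}\label{eq:noise}
\|\Pi(\be|\I)\|^2=o_p(n).
\end{equation}
If $G$ is symmetric, or if consistency is assumed for $\D$ as well as for $\I$, the next lemma is immediate from Lemma~\ref{lem:norm}. The original proof uses consistency for $\D$ tacitly, when it treats that cone by analogy. We give an argument for general $G$ so that no such assumption has to be added. It combines a bivariate density of the type introduced by \citet{Sarmanov} with the conditional Jensen step familiar from contraction inequalities \citep[Chapter 4]{LT}.

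\begin{lemma}\label{lem:noise}
If \eqref{eq:noise} holds, then $N(\be)=o_p(\sqrt n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:norm}, $h(\be)/\sqrt n\to_p0$. Its second moment is at most 1, so $\E h(\be)=o(\sqrt n)$. It remains to treat $h(-\be)$.

Fix $\delta\in(0,1)$. Truncating and recentering gives a function $g$, bounded in absolute value by some $M$, with $\E g(\eps_1)=0$ and $\E(\eps_1-g(\eps_1))^2\le\delta^2$. Then $b:=\E[\eps_1g(\eps_1)]\ge1-\delta>0$. Let $(\eps_i,\eps_i')$ be i.i.d.\ pairs with density $1-g(x)g(x')/M^2$ relative to $G\times G$. Both marginals are $G$, and $\E(\be'|\be)=-(b/M^2)\,g(\be)$, with $g$ applied to each coordinate. By subadditivity and then Jensen's inequality,
\[
\E h(-\be)\le\E h(-g(\be))+\delta\sqrt n\le\frac{M^2}{b}\,\E h(\be')+\delta\sqrt n=o(\sqrt n)+\delta\sqrt n .
\]
As $\delta$ is arbitrary, $\E h(-\be)=o(\sqrt n)$.
\end{proof}

\begin{thm}\label{thm:main}
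Assume model \eqref{eq:model} and condition \eqref{eq:noise}. For an arbitrary sequence $\bt_0\in\R^n$, put
\[
s_n^2:=\|\bt_0-\bt_S\|^2+n\sigma^2,\qquad
\tau_n:=\frac{\max\{\|\bt_I-\bt_S\|^2,\|\bt_D-\bt_S\|^2\}}{s_n^2}.
\]
Then $SSE_0/s_n^2\to_p1$ and $T(\Y)=\tau_n+o_p(1)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:norm}, $\sqrt{\tau_n}=N(\bt_0)/s_n\le1$. The triangle inequality and Lemma~\ref{lem:noise} give
\[
\left|\frac{N(\Y)}{s_n}-\sqrt{\tau_n}\right|\le\frac{\sigma N(\be)}{s_n}\le\frac{N(\be)}{\sqrt n}\to_p0 .
\]
For the denominator,
\[
SSE_0-s_n^2=2\sigma\langle Q\bt_0,\be\rangle+\sigma^2(\|\be\|^2-n)-\sigma^2\|\Pi(\be|\s)\|^2 .
\]
The first term has mean zero and standard deviation $2\sigma\|Q\bt_0\|\le s_n^2/\sqrt n$. The second is $o_p(n)$ by the law of large numbers, and $\E\|\Pi(\be|\s)\|^2=k$. So $SSE_0/s_n^2\to_p1$, and $T(\Y)=N(\Y)^2/SSE_0=\tau_n+o_p(1)$.
\end{proof}

The theorem of Sen and Meyer can now be read off.

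\begin{cor}\label{cor:power}
Assume \eqref{eq:cons}, or only \eqref{eq:noise}, and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] Under $H_0$, $T(\Y)\to_p0$.
\item[(ii)] Under \eqref{eq:signal}, $T(\Y)\to_pc/\eta>0$.
\item[(iii)] Under \eqref{eq:signal}, and more generally whenever $\liminf\tau_n>0$,
\[
\P(T(\Y)>c_\alpha)\to1 .
\]
\end{itemize}
\end{cor}
\begin{proof}
Under $H_0$ we have $\tau_n=0$, which gives (i). In particular $T(\be)\to_p0$, so $c_\alpha\to0$. Under \eqref{eq:signal} we have $s_n^2/n\to\eta\ge\sigma^2$, so $\tau_n\to c/\eta$. Parts (ii) and (iii) follow.
\end{proof}

\begin{remark}\label{rem:counter}
By Theorem~\ref{thm:main}, $T(\Y)\to_p\kappa$ if and only if $\tau_n\to\kappa$. The first half of \eqref{eq:signal}, with or without the squares, implies neither a positive limit nor consistency. To see this, let $\B e_j$ be the coordinate vectors and take
\begin{equation}\label{eq:ray}
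\s=\R\B e_n,\quad\I=\s+\{t\B e_1:t\ge0\},\quad\mbox{so that}\quad
T(\B y)=\frac{y_1^2}{y_1^2+\cdots+y_{n-1}^2}.
\end{equation}
This cone meets the structural conditions (A1) and (A2) of Sen and Meyer. It also satisfies \eqref{eq:cons}, the loss being at most $\sigma^2(\eps_1^2+\eps_n^2)$. Let the errors be normal and $\bt_0=\lambda_n\B e_1+n^2\B e_2$, so that $N(\bt_0)=\lambda_n$. Take $\lambda_n=\sqrt n$ for the condition with squares and $\lambda_n=n$ for the condition without. In both cases $nT(\Y)\to_p0$, while $nc_\alpha$ tends to the $(1-\alpha)$-quantile of $\chi_1^2$. The power therefore tends to zero.
\end{remark}

\section{Examples}\label{Examples}
The proof of the general theorem is complete. We now show that in Examples 1--3 its hypotheses can be checked without risk bounds for shape-restricted estimators. Let $\F$ be the class of non-decreasing or of convex functions, and let $\F_0$ be the class of constant or of affine functions, respectively. Evaluating these classes at the design points gives $\I$ and $\s$. We impose the following condition.
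\begin{itemize}
\item[(D)] The empirical distribution $\mu_n$ of the design converges weakly to a law $\mu$ on $[0,1]^d$, which has no atoms if $d=1$ and is absolutely continuous if $d\ge2$.
\end{itemize}

\begin{lemma}\label{lem:cells}
In Examples 1--3, condition (D) implies \eqref{eq:noise}.
\end{lemma}
The proof is given in Section~\ref{Proofs}. Turning to the signal, $N(\bt_0)$ is a maximum, so a single direction bounds it from below. We use an exponential, which is both monotone and convex. The idea of detecting lack of fit with exponentials is due to \citet{Bierens}.

\begin{thm}\label{thm:examples}
In any of Examples 1--3, assume (D). Let $\phi_0$ be a bounded Borel function that is continuous $\mu$-a.e.\ and does not agree $\mu$-a.e.\ with a member of $\F_0$. Then the power of the test tends to one for every $\alpha\in(0,1)$.
\end{thm}
\begin{proof}
Let $\phi_S$ be the $L_2(\mu)$ projection of $\phi_0$ onto $\F_0$, and put $\rho:=\phi_0-\phi_S$. The signed measure $\rho\,d\mu$ is non-zero and has compact support. Its Laplace transform is thus analytic and not identically zero, so $\int\rho f\,d\mu\ne0$ for some $f(x)=e^{\langle t,x\rangle}$ with $t\in(0,\infty)^d$. The vector $\B v:=(f(x_i))_{i\le n}$ lies in $\I$, and hence $Q\B v/\|\B v\|\in K$.

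Since $\mu$ is not carried by a hyperplane, the normal equations show that the coefficients of $\bt_S$ converge to those of $\phi_S$. Therefore
\begin{equation}\label{eq:witness}
\frac{N(\bt_0)}{\sqrt n}\ge\frac{|\langle\bt_0-\bt_S,\B v\rangle|}{\sqrt n\,\|\B v\|}
\to\frac{|\int\rho f\,d\mu|}{(\int f^2d\mu)^{1/2}}>0 .
\end{equation}
As $s_n^2\le n(\sup\phi_0^2+\sigma^2)$, we get $\liminf\tau_n>0$. Now apply Lemma~\ref{lem:cells} and Corollary~\ref{cor:power}.
\end{proof}

Theorem~\ref{thm:examples} contains the power statements of Sen and Meyer for functions of bounded variation in Example 1 and for twice-differentiable functions in Example 2, where they assume sub-Gaussian errors and nearly equal spacings. In Example 3 they treat a variant of $T$ with a Lipschitz constraint, and conjecture that $T$ itself is consistent for suitable designs. Theorem~\ref{thm:examples} confirms this under (D). For Gaussian errors on a regular grid, \eqref{eq:noise} already follows, with a rate, from \citet{KGGS}.

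\section{Discussion}\label{Disc}
The proof uses the cone only through the seminorm $N$, and the conditions (A1) and (A2) of Sen and Meyer play no part. Assumption \eqref{eq:noise} cannot be weakened, since it is necessary for Corollary~\ref{cor:power}(i). Indeed, by the proof of Lemma~\ref{lem:norm},
\[
\|\Pi(\be|\I)\|^2=h(\be)^2+\|\Pi(\be|\s)\|^2\le T(\be)\|\be\|^2+O_p(1).
\]

We have not revisited their bootstrap theorem, their rates under $H_0$, or the convergence of $\tau_n$ in the examples. None of these is needed for the power to tend to one. Their finite-sample unbiasedness inequality (their Theorem 3.3) is a separate matter, and it needs more than the symmetry of $G$ assumed there. In \eqref{eq:ray}, take $n=3$ and errors equal to $\pm1$ with equal probability. Then $\P(T(\be)>1/4)=1$, while $\P(T(\B e_1+\be)>1/4)=1/2$.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:cells}}\label{Proofs}
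The only property of $\F$ that we use is that its members have convex sublevel sets. Counting boundary cells is the classical route to uniform laws of large numbers over convex sets; see \citet[Chapter II]{Pollard}. A reduction to level sets was used for bounded convex regression by \citet{KDR}.

Partition $[0,1]^d$ into $m^d$ cubical cells of side $1/m$. Say that a set {\em cuts} a cell if it meets the cell without containing it. We claim that a convex set $C$ cuts at most $2^ddm^{d-1}$ cells. For each $u\in\{-1,1\}^d$, arrange the cells into at most $dm^{d-1}$ diagonal chains running in direction $u$. Suppose that, for every $u$, a given cell is followed somewhere in its $u$-chain by a cell containing a point $p_u\in C$. For any $x$ in the given cell, $u_j(p_u-x)_j\ge0$ for all $j$ and $u$. No vector $a$ can then satisfy $\langle a,p_u-x\rangle<0$ for all $u$, as we see by matching $u$ to the signs of $a$. By separation, $x$ is in the convex hull of the $p_u$, so the cell lies in $C$. Each cut cell is therefore the last cell meeting $C$ in some chain, which proves the claim.

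Fix an integer $J\ge1$ and let $L:=(2J^2+1)2^dd$. Choose $m$ so that every union of at most $Lm^{d-1}$ cells has $\mu$-mass less than $J^{-2}$. This is possible by (D): for $d=1$ the largest mass of a cell tends to zero, and for $d\ge2$ such a union has volume at most $L/m$. Cell boundaries are $\mu$-null and there are finitely many unions, so the same bound holds for $\mu_n$ once $n$ is large.

Let $\B v=(f(x_i))_{i\le n}$ with $f\in\F$ and $\|\B v\|^2\le n$. The convex sets $\{f\le j/J\}$, for integers $|j|\le J^2$, together cut at most $Lm^{d-1}$ cells. On any other cell, either $|f|\ge J$ throughout or $f$ varies by at most $1/J$. Call a cell {\em flat} if $f$ varies by at most $1/J$ on it, and let $A$ be the set of indices $i$ for which $x_i$ is not in a flat cell. At most $n/J^2$ indices have $|v_i|\ge J$, so $|A|\le2n/J^2$.

Let $\B w$ vanish on $A$ and equal the cell average of $\B v$ on each flat cell. Then $\|\B w\|\le\sqrt n$, and $|v_i-w_i|\le1/J$ for $i\notin A$. Also $\B w$ lies in the space $\W$ of vectors that are constant on cells, whose dimension is at most $m^d$. Hence
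\begin{align*}
\langle\be,\B v\rangle
&=\langle\be,\B w\rangle+\sum_{i\notin A}\eps_i(v_i-w_i)+\sum_{i\in A}\eps_iv_i\\
&\le\sqrt n\,\|\Pi(\be|\W)\|+\frac1J\sum_{i=1}^n|\eps_i|
+\sqrt n\left(\frac{2n}{J}+\sum_{i=1}^n\eps_i^2\,1\{\eps_i^2>J\}\right)^{1/2}.
\end{align*}
The last bound does not depend on $\B v$. By Lemma~\ref{lem:norm} with $\s=\{\B0\}$, the maximum of the left side over $\B v$ is $\sqrt n\,\|\Pi(\be|\I)\|$. Taking expectations,
\[
\frac{\E\|\Pi(\be|\I)\|}{\sqrt n}\le\sqrt{\frac{m^d}{n}}+\frac1J+\left(\frac2J+\E\left[\eps_1^2\,1\{\eps_1^2>J\}\right]\right)^{1/2}.
\]
Letting $n\to\infty$ and then $J\to\infty$ gives \eqref{eq:noise}. \qed

\end{document}
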